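\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{thrm}{Theorem}[section]
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{prpstn}[thrm]{Proposition}
\newtheorem{crllr}[thrm]{Corollary}
\theoremstyle{definition}
\newtheorem{rmrk}[thrm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cU}{\mathcal U}
\newcommand{\Div}{\operatorname{div}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
\Large\bfseries Logarithmic Sobolev Inequalities for Uniformly Elliptic Inhomogeneous Semigroups:\\ the Sharp Modulus of Continuity in Time
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\noindent\textbf{Abstract.}
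We study advection-diffusion equations in divergence form on $\R^d$. The diffusion matrix is symmetric, bounded, uniformly elliptic and only measurable in space, and the drift is bounded. Collet and Malrieu obtained local $\Phi$-Sobolev inequalities for inhomogeneous semigroups from a curvature criterion. We prove these inequalities, and Gaussian isoperimetry, on bounded time intervals with no curvature assumption, provided that the modulus of continuity $\omega$ of the diffusion matrix in time satisfies $\int_0^1\sqrt{\omega(h)}\,dh/h<\infty$. For every concave modulus which violates this condition, the logarithmic Sobolev inequality fails for some smooth coefficient. We also show that, for a drift of size $O(t^{-1/2})$, the relative entropy of two orbits decays at an algebraic rate without any continuity in time, as soon as the reference initial law is sub-Gaussian. This assumption on the initial law is necessary for a uniform contraction. The results have versions with an additional Ornstein--Uhlenbeck drift. Our constants depend on the dimension.

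\tableofcontents

\section{Introduction}

\subsection{Relative entropy and local $\Phi$-Sobolev inequalities}

For two probability measures $u,v$ on $\R^d$, the Kullback--Leibler distance is
\[
H(u|v)=\int\log\frac{du}{dv}\,du
\]
if $u\ll v$, and $+\infty$ otherwise. It corresponds to $\Phi(z)=z\log z$ and $f=du/dv$ in the family of functionals
\[
\Ent^\Phi_v(f)=\int\Phi(f)\,dv-\Phi\Big(\int f\,dv\Big).
\]
We call $\Phi$ \emph{admissible} if it is smooth and convex on an open interval and if $(z,w)\mapsto\Phi''(z)w^2$ is convex. Test functions $f$ are Lipschitz, with values in a compact part of that interval.

Let $(P_{s,t})$ be the semigroup of a family $(L_t)$ of diffusion operators with smooth coefficients, and let $\Gamma(t)$, $\Gamma_2(t)$ be the Bakry--\'Emery forms of $L_t$. The main theorem of Collet and Malrieu \cite{CM} states that the criterion
\begin{equation}\label{curv}
\Gamma_2(t)+\tfrac12\partial_t\Gamma(t)\ge\rho(t)\Gamma(t)
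\end{equation}
implies, for admissible $\Phi$,
\begin{equation}\label{CM1}
\Ent^\Phi_{P_{s,t}}(f)\le c(s,t)\,P_{s,t}\big(\Phi''(f)\Gamma(t)(f)\big),
\qquad c(s,t)=\int_s^te^{-2\int_r^t\rho}\,dr .
\end{equation}
They deduce a bound for two orbits $u_t=u_0P_{0,t}$ and $v_t=v_0P_{0,t}$. If $v_0$ satisfies a logarithmic Sobolev inequality with constant $d_0$, it can be written
\begin{equation}\label{CM2}
H(u_t|v_t)\le\Big(1+\frac{\Theta(t)}{d_0}\Big)^{-1}H(u_0|v_0),
\qquad\Theta(t)=\int_0^te^{2\int_0^r\rho}\,dr .
\end{equation}

Further $\Phi$-entropy inequalities under curvature bounds are due to Bolley and Gentil \cite{BG}. Kopfer and Sturm \cite{KS} treat metric measure spaces whose time slices have a Ricci lower bound and whose distances are log-Lipschitz in time, and Koirala \cite{Ko} obtains sharp Gaussian isoperimetry along a Ricci flow. When the diffusion matrix does not depend on $x$, nonautonomous equations with dissipative drift are studied in \cite{ALL}. Dissipativity is relaxed, for constant diffusion, by Monmarch\'e, Ren and Wang \cite{MRW} and, in the autonomous gradient case, by Lu \cite{Lu}. In all these works the frozen operators $L_t$ have curvature bounded below. The results without such a bound that we know of, for instance \cite{HZ,IKZ,LY}, concern autonomous operators.

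\subsection{Advection-diffusion equations with rough coefficients}

Criterion \eqref{curv} involves two space derivatives and one time derivative of the diffusion matrix. We ask how much of this regularity is needed. Consider $\partial_tu=L_t^*u$, where
\begin{equation}\label{op}
L_tf=\Div\big(a(t,x)\nabla f\big)+\big(b(t,x)-\rho(t)x\big)\cdot\nabla f,
\qquad\Gamma(t)(f)=a(t,\cdot)\nabla f\cdot\nabla f .
\end{equation}
\textbf{Throughout the paper}, $a$ is Borel and symmetric with $\Lambda^{-1}\mathrm{Id}\le a\le\Lambda\,\mathrm{Id}$, the field $b$ is Borel and bounded on each strip $[0,T]\times\R^d$, and $\rho$ is continuous. A law $\nu$ is called \emph{$\sigma$-sub-Gaussian} if $\int e^{|x-x_0|^2/\sigma^2}\nu(dx)\le2$ for some $x_0$.

Take first $\rho=0$, and suppose that $|a(t,x)-a(s,x)|\le\omega(|t-s|)$. We prove that \eqref{CM1} holds on bounded time intervals, up to a constant factor and \textbf{with no regularity in space}, as soon as
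\begin{equation}\label{dini}
\int_0^1\sqrt{\omega(h)}\,\frac{dh}h<\infty .
\end{equation}
The transition laws even satisfy a Gaussian isoperimetric inequality. Conversely, for each concave modulus which violates \eqref{dini} there is a smooth coefficient with that modulus for which the logarithmic Sobolev inequality is false. Thus any H\"older exponent is enough, and for $\omega(h)=|\log h|^{-p}$ near $0$ the exact condition is $p>2$. In particular, two-sided Gaussian bounds do not imply the logarithmic Sobolev inequality for inhomogeneous semigroups.

The decay of entropy does not have this threshold. If $|b(t,x)|^2c(0,t)$ is bounded, we prove \eqref{CM2} for measurable $a$, with a prefactor $2$ and some positive exponent in place of $1$. The law $v_0$ only has to be sub-Gaussian, and this is necessary for a contraction uniform in $u_0$. For the heat equation, the contraction coefficient is studied by Klartag and Ordentlich \cite{KO}, and sub-Gaussian data are known to acquire a logarithmic Sobolev inequality at large times (see \cite{CCN}).

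These results do not contain those of \cite{CM}, whose constants are explicit and dimension-free and which allow other unbounded coefficients.

Our main tool is a substitute for the commutation between gradient and semigroup. We show that the process conditioned to end at a distant point $y$ at time $1$ still moves at a speed of order $|y|$ just before it arrives. For reversible autonomous diffusions, such bridges have a conserved energy (see \cite{CT}). We control the variation of this energy by reparametrising time, as in the du Bois-Reymond argument of the calculus of variations. Dini conditions on a square root arise in a similar way for almost minimising curves (see \cite{DLM}).

Section~\ref{s2} removes the linear drift and recalls the Gaussian bounds. The local inequalities are proved in Section~\ref{s3} (Theorem~\ref{main}), the optimality of \eqref{dini} in Section~\ref{s4} (Theorem~\ref{sharp}), and the decay of entropy in Section~\ref{s5} (Theorem~\ref{decay}).

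\section{The model case: the Ornstein--Uhlenbeck drift}\label{s2}

If $a=\mathrm{Id}$ and $b=0$, then \eqref{curv} holds and $P_{s,t}(\cdot)(x)$ is Gaussian with covariance $2c(s,t)\mathrm{Id}$. So $c(s,t)$ is the natural scale for \eqref{op}. The change of variables which turns this process into a Brownian motion removes $\rho$ in general. Fix $s<t$, let $X$ be the process, and put
\[
\lambda(r)=e^{-\int_r^t\rho},\qquad
\tau(r)=1-\frac{c(r,t)}{c(s,t)}=\frac{\lambda(r)^2c(s,r)}{c(s,t)},\qquad
\tilde X_{\tau(r)}=\frac{\lambda(r)X_r}{\sqrt{c(s,t)}} .
\]
The generator of $\tilde X$ is $\Div(\tilde a\nabla)+\tilde b\cdot\nabla$, where, at corresponding points,
\begin{equation}\label{change}
\tilde a=a,\qquad\tilde b=\sqrt{c(s,t)}\,b/\lambda(r).
\end{equation}
For rough coefficients we use this change of variables, together with the following classical result \cite{A,N}, to define the semigroup.

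\begin{thrm}[Nash, Aronson]\label{aronson}
Let $\rho=0$. The weak fundamental solution $p(s,x;t,y)$ is a continuous Markov transition density. If $|b|\sqrt{t-s}\le b_*$ on $[s,t]\times\R^d$, then
\begin{equation}\label{gauss}
\frac{1}{M(t-s)^{d/2}}\,e^{-\frac{M|x-y|^2}{t-s}}\le p(s,x;t,y)\le\frac{M}{(t-s)^{d/2}}\,e^{-\frac{|x-y|^2}{M(t-s)}},
\end{equation}
where $M=M(d,\Lambda,b_*)\ge1$. If coefficients with common bounds converge almost everywhere, their kernels converge locally uniformly on $\{s<t\}$.
\end{thrm}

Our assumption on the drift will be
\begin{equation}\label{drift}
|b(r,x)|\sqrt{c(s,r)}\le b_*\qquad(s\le r\le t,\ x\in\R^d).
\end{equation}
By \eqref{change} it leads to the \emph{normalised situation}: the time interval is $[0,1]$, $\rho=0$, and $b$ is bounded with $|b(r,\cdot)|\le b_*/\sqrt r$.

We write $\jb y=(1+|y|^2)^{1/2}$ and $\|Z\|_{\psi_2}=\inf\{\sigma:\E e^{|Z|^2/\sigma^2}\le2\}$, which is a norm. The letters $c,C$ without arguments denote positive constants which depend only on $d,\Lambda,b_*$, unless otherwise stated, and $\asymp$ means equality up to such factors.

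\begin{lmm}\label{gaussl}
In the normalised situation, \eqref{gauss} holds for all $0\le s<t\le1$, with a larger $M(d,\Lambda,b_*)$. Hence $\|X_r\|_{\psi_2}\le\|X_0\|_{\psi_2}+C\sqrt r$. If $\|X_0\|_{\psi_2}\le1$, the density $m$ of $X_1$ satisfies
\begin{equation}\label{mgauss}
ce^{-C|y|^2}\le m(y)\le Ce^{-c|y|^2}.
\end{equation}
\end{lmm}

\begin{proof}
Theorem~\ref{aronson} applies when $s\ge t/2$. Otherwise start from $X_s=x$ and cut $[s,t/2]$ at the points $2^{-k}t$. The $k$-th increment has norm at most $C2^{-k/2}\sqrt t$, so $\|X_{t/2}-x\|_{\psi_2}\le C\sqrt t$. Now use \eqref{gauss} in the identity $p(s,x;t,y)=\E\,p(t/2,X_{t/2};t,y)$. Jensen's inequality gives the lower bound. The upper bound follows from $|X_{t/2}-y|^2\ge\frac12|x-y|^2-|X_{t/2}-x|^2$, after decreasing the constant in the exponent. The same argument gives \eqref{mgauss}.
\end{proof}

\section{The local $\Phi$-Sobolev inequality without curvature}\label{s3}

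\subsection{Notations}\label{s31}

We only need continuity of $a$ at the final time, measured along the flow of the linear drift. Set
\[
\omega_{s,t}(h)=\sup\Big\{\big|a\big(r,e^{\int_r^t\rho}x\big)-a(t,x)\big|:\ x\in\R^d,\ s\le r\le t,\ c(r,t)\le h\Big\},
\]
where $|\cdot|$ is the operator norm. The assumption which replaces \eqref{curv} is
\begin{equation}\label{D}
\int_0^{c(s,t)}\sqrt{\omega_{s,t}(h)}\,\frac{dh}h\le\Omega .
\end{equation}
It is invariant under \eqref{change}. In this section constants may also depend on $\Omega$.

Until Theorem~\ref{main} we assume \eqref{D}, work in the normalised situation, and write $\omega=\omega_{0,1}$. We suppose that $\|X_0\|_{\psi_2}\le\sigma_0$, where $\sigma_0\le1$ is chosen below. Let $u_s$ be the density of $X_s$ and $m=u_1$.

Fix $y\in\R^d$ and put $w_s=p(s,\cdot\,;1,y)$. We write $\E^y$ for the expectation given $X_1=y$. Under this conditioning, for $0<s<t<1$, the densities of $X_s$ and $(X_s,X_t)$ are
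\[
\pi_s=\frac{u_sw_s}{m(y)}\qquad\text{and}\qquad\frac{u_s(x)p(s,x;t,z)w_t(z)}{m(y)} .
\]
For $s\le1/2$ we have $\pi_s\le e^{C\jb y^2}u_s$. Lemma~\ref{gaussl} and Jensen's inequality then give $\E^y|X_s|^2\le C(\sigma_0+\sqrt s)^2\jb y^2$. We fix $\sigma_0\in(0,1]$ and $s_0\in(0,1/2]$, depending only on $d,\Lambda,b_*$, such that
\begin{equation}\label{start}
\E^y|X_{s_0}|^2\le\tfrac14\jb y^2 .
\end{equation}
Finally let $G(s,t)=\E^y\log u_t(X_s)$ and, for $I=[s,t]\subset[s_0,1]$,
\[
j(I)=G(s,s)-G(t,t),\qquad A(I)=1+\frac{\E^y|X_t-X_s|^2}{t-s}.
\]
These quantities are finite, and $j$ is additive over adjacent intervals.

\subsection{The final speed of a bridge}

In this subsection $a$ and $b$ are smooth with bounded derivatives. No estimate will depend on these derivatives. Put $\xi_s=\nabla\log u_s$, $\eta_s=\nabla\log w_s$, and
\[
N(s)=\int(a_s\xi_s\cdot\xi_s+a_s\eta_s\cdot\eta_s)\pi_s,\qquad
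\cE(s)=-\int a_s\xi_s\cdot\eta_s\,\pi_s ,
\]
where $a_s=a(s,\cdot)$. The quantity $\cE$ is the energy of the bridge, and $|\cE|\le N$.

The forward equation for $u$ and the backward equation for $w$ give
\[
\partial_s\pi+\Div\big(\pi(b+a(\eta-\xi))\big)=0.
\]
Integrating by parts we get, for $s,t\in(0,1)$,
\begin{equation}\label{dG}
\partial_sG=\int\big(b_s+a_s(\eta_s-\xi_s)\big)\cdot\xi_t\,\pi_s,\qquad
\partial_tG=\int(a_t\xi_t-b_t)\cdot(\xi_t-\xi_s-\eta_s)\,\pi_s ,
\end{equation}
and
\begin{equation}\label{dj}
-\frac d{ds}G(s,s)=\int\big(a\xi\cdot\xi-b\cdot(\xi+\eta)\big)\pi_s,\qquad
\frac d{ds}\E^y\log w_s(X_s)=\int a\eta\cdot\eta\,\pi_s .
\end{equation}

These computations are justified as follows. By the Feynman--Kac formula, $u_s(x)=\E[u_{s/2}(Z^x)W^x]$, where $Z^x$ is the position of a uniformly elliptic diffusion issued from $x$ and the weight $W^x$ lies between two positive constants. By Malliavin's integration by parts \cite{KuS}, each derivative in $x$ has the same form, with a weight whose moments are bounded uniformly in $x$. Since $u_{s/2}$ is bounded, H\"older's inequality shows that these derivatives are $O(u_s^{1-\eps})$ for every $\eps>0$. The same holds for $w_s$. So the derivatives of $\log u$ and $\log w$ are $O(e^{\eps|x|^2})$ for every $\eps>0$, locally uniformly in $s\in(0,1)$, while $\pi_s$ has Gaussian decay.

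The first lemma does not use \eqref{D}.

\begin{lmm}\label{rough}
Let $I=[s,t]\subset[s_0,1]$.
\begin{enumerate}
\item[(a)] $cA(I)-C\le j(I)\le CA(I)$.
\item[(b)] If $J\subset I$ is an interval with $|J|\ge\kappa|I|$, then $A(J)\asymp A(I)$, with constants depending also on $\kappa>0$.
\item[(c)] $A([s_0,1])\asymp\jb y^2$.
\item[(d)] If $s\ge1/2$ and $|I|\le1-t$, then $1+\int_IN\asymp A(I)$.
\end{enumerate}
\end{lmm}

\begin{proof}
(a) Let $h=t-s$, $\eps=\min(s_0,1/(2M^2))$ and $r=s-\eps h\ge0$. By \eqref{gauss},
\[
p(r,x';s,x)\le Ce^{2M|x-z|^2/h}\,p(r,x';t,z)\qquad\text{for all }x',x,z.
\]
Integration against the law of $X_r$ gives the parabolic Harnack inequality
\begin{equation}\label{harnack}
\log u_s(x)\le\log u_t(z)+C+\frac{2M|x-z|^2}{t-s},
\end{equation}
and hence the upper bound. For the lower bound, note that $\int p(s,x;t,z)e^{|x-z|^2/(2Mh)}dx\le C$ for all $z$. Therefore
\[
\E^y\Big[\frac{u_t(X_t)}{u_s(X_s)}\,e^{|X_t-X_s|^2/(2Mh)}\Big]\le C,
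\]
also when $t=1$, and we apply Jensen's inequality.

(b) Since $j$ is additive and $j\ge-C$, part (a) gives $A(J)\le C_1A(I)$ for every subinterval $J$, with $C_1\ge1$. Remove from one end of $I$ an interval $J'$ of length at most $|I|/(4C_1)$, and call the rest $I'$. Then
\[
A(I)\le2\frac{|J'|}{|I|}A(J')+2A(I')\le\tfrac12A(I)+2A(I'),
\]
so $A(I)\le4A(I')$. One passes from $I$ to $J$ by a number of such removals which is bounded in terms of $\kappa$ and $C_1$.

(c) This follows from \eqref{start} and the triangle inequality in $L^2$.

(d) The argument for \eqref{harnack}, with the intermediate time $t+\eps h<1$, gives
\[
\log w_t(z)\le\log w_s(x)+C+2M|x-z|^2/h .
\]
On $I$ we have $|b|\le C$, so $|\int b\cdot(\xi+\eta)\pi|\le\frac12N+C$. Adding the two identities \eqref{dj} yields $\frac12\int_IN\le CA(I)$. The first one alone yields $j(I)\le\frac32\int_IN+C$, and we conclude by (a).
\end{proof}

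For $k\ge2$ put
\[
h_k=2^{-k},\qquad I_k=[1-2h_k,1-h_k],\qquad\eps_k=\omega(2h_k)+\sqrt{2h_k}.
\]
The sequence $(\eps_k)$ is nonincreasing, and \eqref{D} gives
\begin{equation}\label{sum}
\sum_{k\ge2}\sqrt{\eps_k}\le C,\qquad\text{hence}\qquad\eps_k\le C/k^2 .
\end{equation}
The next lemma measures the effect of a change of clock.

\begin{lmm}\label{clock}
Assume $\eps_k\le1$. Let $\tau$ be affine with slope $1+\delta$, where $|\delta|\le1/2$, and let $J$ be a compact interval such that $J$ and $\tau(J)$ lie in $[1-2h_k,1)$. Then $D(s)=G(s,\tau(s))-G(s,s)$ satisfies
\[
\int_JD'\ge\delta\int_J\cE-C(\delta^2+\eps_k)\Big(1+\int_JN\Big).
\]
\end{lmm}

\begin{proof}
Omit the index $s$, and put
\[
\zeta=\xi_{\tau(s)}-\xi,\qquad\hat a=(1+\delta)a_{\tau(s)},\qquad e=\hat a-a,\qquad g=(1+\delta)b_{\tau(s)}-b .
\]
By \eqref{dG} and the symmetry of $\hat a$,
\[
D'=\int\Big[\hat a\zeta\cdot\zeta+\big(e(\xi-\eta)-g\big)\cdot\zeta-e\xi\cdot\eta+g\cdot\eta\Big]\pi .
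\]
Since $\hat a\ge(2\Lambda)^{-1}\mathrm{Id}$, the sum of the first two terms is at least $-C|e(\xi-\eta)-g|^2$. Moreover $|e-\delta a|\le3\eps_k$ and $|g|\le C$. Hence
\[
D'\ge\delta\cE-C(\delta^2+\eps_k)N-C(1+\sqrt N).
\]
Finally $|J|\le\eps_k^2$, so $\int_J(1+\sqrt N)\le2\eps_k(1+\int_JN)$ by the Cauchy--Schwarz inequality.
\end{proof}

\begin{prpstn}\label{speed}
For all $y\in\R^d$ and $0<h\le1/2$, we have $A([1-h,1])\asymp1+h|y|^2$.
\end{prpstn}

\begin{proof}
Write $A_k=A(I_k)$ and $\cE_k=\int_{I_k}\cE$. We shall use increasing piecewise affine bijections $\tau$ of an interval onto itself. For these, the function $D$ of Lemma~\ref{clock} vanishes at both ends.

\emph{Step 1: the energy controls $A_k$.} We claim that there are constants $C_0$ and $k_0$ such that
\begin{equation}\label{coer}
\cE_k+C_0\asymp A_k\qquad(k\ge k_0).
\end{equation}
The upper bound follows from Lemma~\ref{rough}(d). For the lower bound, divide $I_k$ into $n$ equal parts and choose one of them, $J=[s,t]$, with $\int_JN\ge\frac1n\int_{I_k}N$. Let $\tau:I_k\to I_k$ have slope $1+\ell$ on $J$ and $1-\delta$ elsewhere, where $\delta=\ell/(n-1)$. We shall choose $\ell$ first, and then $n$ so large that $\delta\le1/2$.

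By \eqref{harnack} between the times $\tau(s)$ and $\tau(t)$,
\[
D(t)-D(s)=j(J)+G(t,\tau(t))-G(s,\tau(s))\ge j(J)-C-\frac{2M}{1+\ell}A(J).
\]
By Lemma~\ref{rough}(a) and (d), we can fix $\ell$ so that the right side is at least $c_1\int_JN-C$, with constants independent of $n$ and $k$. Apply Lemma~\ref{clock} to the at most two components of $I_k\setminus J$. Using $|\cE|\le N$ on $J$, we obtain
\[
0\ge(c_1-\delta)\int_JN-\delta\,\cE_k-C(\delta^2+\eps_k)\int_{I_k}N-C .
\]
If $\delta\le c_1/2$, this gives
\[
\delta\,\cE_k+C\ge\Big(\frac{c_1}{2n}-\frac{C\ell^2}{(n-1)^2}-C\eps_k\Big)\int_{I_k}N .
\]
Fix $n$ large, and then $k_0$ large by \eqref{sum}, so that the bracket is at least $c_1/(4n)$ for $k\ge k_0$. Lemma~\ref{rough}(d) now proves \eqref{coer}.

\emph{Step 2: the energy is almost conserved.} Increase $k_0$ so that $\delta=\sqrt{\eps_k}\le1/2$. Let $\tau$ have slope $1\pm\delta/2$ on $I_k$ and $1\mp\delta$ on $I_{k+1}$, and fix the ends of $I_k\cup I_{k+1}$. Lemmas~\ref{clock} and~\ref{rough}(d) give
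\[
0\ge\pm\frac\delta2(\cE_k-2\cE_{k+1})-C\eps_k(A_k+A_{k+1}).
\]
By Lemma~\ref{rough}(b), $A_{k+1}\asymp A_k$. With \eqref{coer} we get
\[
|2\cE_{k+1}-\cE_k|\le\delta_k(\cE_k+C_0),\qquad\delta_k=C\sqrt{\eps_k}.
\]

\emph{Step 3: iteration.} Increase $k_0$ again so that $\delta_k\le1/2$. The positive numbers $U_k=2^k(\cE_k+C_0)\asymp2^kA_k$ satisfy
\[
(1-\delta_k)U_k\le U_{k+1}\le(1+\delta_k)U_k+C_02^k .
\]
By \eqref{sum}, $cU_{k_0}\le U_k\le C(U_{k_0}+2^k)$. Lemma~\ref{rough}(b) and (c) give $U_{k_0}\asymp\jb y^2$. As $A_k\ge1$, we find $A_k\asymp1+h_k|y|^2$ for $k\ge k_0$.

If $h\le2h_{k_0}$, choose $k$ with $2h_k\le h<4h_k$ and apply Lemma~\ref{rough}(b) to $I_k\subset[1-h,1]$. For larger $h$, use (b) and (c) directly.
\end{proof}

\subsection{Local isoperimetric and $\Phi$-Sobolev inequalities}

We return to measurable coefficients. The next lemma says that $\log m$ has a slope of order $|y|$ when it is observed at scales larger than $1/|y|$.

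\begin{lmm}\label{slope}
For all $y,z\in\R^d$,
\begin{equation}\label{lip}
|\log m(z)-\log m(y)|\le C\big(1+|y||z-y|+|z-y|^2\big).
\end{equation}
Moreover there is a constant $C_2$ such that, if $n\ge1$ and $|y|^2\ge C_2n$, some point $z$ satisfies
\begin{equation}\label{escape}
|z-y|\le C_2n/|y|\qquad\text{and}\qquad m(z)\ge e^nm(y).
\end{equation}
\end{lmm}

\begin{proof}
Extend the coefficients by $a(r,\cdot)=a(1,\cdot)$ and $b(r,\cdot)=0$ for $r>1$. Mollify them in space and time, using only later times. This preserves $\Lambda$ and the bound $|b|\le b_*/\sqrt r$, and does not increase $\omega$. The corresponding densities converge to $m$ locally uniformly, and both assertions pass to the limit. So we may use Proposition~\ref{speed}.

Let $0<h\le1/2$ and $Z=X_{1-h}$. By \eqref{gauss},
\[
\frac{m(z)}{m(y)}=\E^y\,\frac{p(1-h,Z;1,z)}{p(1-h,Z;1,y)}\ge M^{-2}\,\E^ye^{-M|Z-z|^2/h}.
\]
Jensen's inequality and Proposition~\ref{speed} give
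\[
\log m(y)-\log m(z)\le C\big(1+h|y|^2+|z-y|^2/h\big).
\]
For $z\ne y$ take $h=|z-y|/(2|y|+2|z-y|)$. Exchanging $y$ and $z$ completes the proof of \eqref{lip}.

Now take $h=C_3n/|y|^2$. By \eqref{harnack}, $m\ge c\,u_{1-h}$. Lemma~\ref{rough}(a) and Proposition~\ref{speed} show that, for $C_3$ large and $|y|^2\ge2C_3n$,
\[
\E^y\log\frac{m(Z)}{m(y)}\ge j([1-h,1])-C\ge2n,\qquad|y|^2\,\E^y|Z-y|^2\le C_4n^2 .
\]
Hence there is a point $z$ such that, with $q=|y||z-y|$,
\[
n+\frac{q^2}{C_4n}\le\log\frac{m(z)}{m(y)}\le C\Big(1+q+\frac{q^2}{|y|^2}\Big).
\]
If $|y|^2\ge2CC_4n$, the last term can be absorbed in the left side, and $q\le C'n$ follows.
\end{proof}

We now derive a weighted $L^1$ inequality and pass from it to isoperimetry. This is the route of the $U$-bounds of \cite{HZ,IKZ}, with \eqref{escape} in place of a bound on the gradient of the potential.

\begin{lmm}\label{Lone}
Let $\mu=m\,dy$ and $0<\eps\le2/3$. If $g\ge0$ is bounded and Lipschitz and $\mu(g>0)\le\eps$, then
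\[
\sqrt{\log(1/\eps)}\int g\,d\mu\le C\int|\nabla g|\,d\mu .
\]
\end{lmm}

\begin{proof}
Let $n\ge1$, $\ell=C_2n+1$ and $R=\sqrt{2\ell}$. For $|y|\ge R$ let $B_y=B(y,\ell/|y|)$. For $x\in B_y$ we have $|y|/2\le|x|\le2|y|$, and $m(y)\le C_\ell m(x)$ by \eqref{lip}. With $z$ as in \eqref{escape}, the ball $B'=B(z,1/|y|)$ lies in $B_y$, and $m\ge ce^nm(y)$ on $B'$. By \cite[Lemma 7.16]{GT},
\[
g(y)\le\frac1{|B'|}\int_{B'}g+C_\ell\int_{B_y}\frac{|\nabla g(x)|}{|x-y|^{d-1}}\,dx .
\]
Therefore
\[
|y|g(y)m(y)\le\frac{C\ell^de^{-n}}{|B_y|}\int_{B_y}|x|\,gm\,dx+C_\ell\int_{B_y}\frac{|x|\,|\nabla g|\,m}{|x-y|^{d-1}}\,dx .
\]
Integrate over $|y|\ge R$. If $x\in B_y$, then $y\in B(x,2\ell/|x|)$ and the radius of $B_y$ is at least $\ell/(2|x|)$. By Fubini's theorem,
\[
\int_{|y|\ge R}|y|g\,d\mu\le4^dC\ell^de^{-n}\int|y|g\,d\mu+C_\ell\int|\nabla g|\,d\mu .
\]
Fix $n$ so that the first coefficient is at most $1/2$.

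By \eqref{mgauss} there is a constant $R'\ge R$ with $\mu(B(0,R'))\ge5/6$. Then $g$ vanishes on a part of this ball of Lebesgue measure at least $c$, and $m\asymp1$ on the ball. The Euclidean $L^1$ Poincar\'e inequality gives $\int_{B(0,R')}g\,d\mu\le C\int|\nabla g|\,d\mu$. Altogether,
\begin{equation}\label{U}
\int\jb y\,g\,d\mu\le C\int|\nabla g|\,d\mu .
\end{equation}

Let $r=c_2\sqrt{\log(1/\eps)}$, with $c_2$ small. If $r\le1$, the lemma follows from \eqref{U}. Otherwise, consider the cubes $Q$ of a grid of mesh $1/r$ which meet $B(0,r)$. By \eqref{lip}, $\max_Qm\le C\min_Qm$. By \eqref{mgauss} and the choice of $c_2$,
\[
|Q\cap\{g>0\}|\le Ce^{Cr^2}\eps\le|Q|/2 .
\]
The Poincar\'e inequality on $Q$ then gives $r\int_Qg\,d\mu\le C\int_Q|\nabla g|\,d\mu$. We sum over the cubes, and use \eqref{U} outside $B(0,r)$.
\end{proof}

Let $\gamma$ be the standard Gaussian law on $\R$, with density $\varphi$. Its isoperimetric profile $\cU$ is defined by $\cU(\gamma((-\infty,x]))=\varphi(x)$ and $\cU(0)=\cU(1)=0$. For a Borel set $S$ with open $r$-neighbourhood $S_r$, let $\mu^+(S)=\liminf_{r\to0}\mu(S_r\setminus S)/r$.

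\begin{thrm}\label{main}
Let $(L_t)$ be given by \eqref{op}, and let $0\le s<t$ be such that \eqref{drift} and \eqref{D} hold. There is $K=K(d,\Lambda,b_*,\Omega)$ such that, for every $x$, the measure $\mu=P_{s,t}(\cdot)(x)$ satisfies
\begin{equation}\label{iso}
\cU(\mu(S))\le\sqrt{Kc(s,t)}\;\mu^+(S)
\end{equation}
for all Borel sets $S$, and
\begin{equation}\label{phisob}
\Ent^\Phi_\mu(f)\le K\,c(s,t)\int\Phi''(f)\,\Gamma(t)(f)\,d\mu
\end{equation}
for all admissible $\Phi$ and all test functions $f$. The same holds for $\mu=\nu P_{s,t}$ if $\nu$ is $\sigma$-sub-Gaussian and $K\sigma^2e^{-2\int_s^t\rho}\le c(s,t)$.
\end{thrm}

\begin{proof}
Take $K\ge\sigma_0^{-2}$. After \eqref{change} and a translation we are in the setting of Section~\ref{s31}. The final position has been divided by $\sqrt{c(s,t)}$, so it suffices to prove both inequalities in that setting.

We may assume $\mu(\bar S)=\mu(S)$, since otherwise $\mu^+(S)=\infty$. Let $g=(1-\mathrm{dist}(\cdot,S)/r)_+$. Apply Lemma~\ref{Lone} to $g$ if $\mu(S)\le1/2$, and to $1-g$ otherwise, and let $r\to0$. Since $\cU(\eps)=\cU(1-\eps)\le C\eps\sqrt{\log(1/\eps)}$ for $\eps\le1/2$, we get $\cU(\mu(S))\le C_5\,\mu^+(S)$.

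The passage to \eqref{phisob} is the classical Gaussian rearrangement (see \cite{BL}), which we recall. Let $F$ be bounded and Lipschitz, and let $F^*$ be the nondecreasing function whose law under $\gamma$ is the law of $F$ under $\mu$. For $x<x'$, the set $V=\{F^*(x)<F<F^*(x')\}$ has $\mu(V)\le\gamma([x,x'])$. The coarea inequality \cite{BH} gives
\[
\big(F^*(x')-F^*(x)\big)\min_{[x,x']}\varphi\le C_5\int_V|\nabla F|\,d\mu\le C_5\Big(\gamma([x,x'])\int_V|\nabla F|^2d\mu\Big)^{1/2}.
\]
So $F^*$ is locally Lipschitz. Squaring, dividing by $\gamma([x,x'])$ and summing over finer and finer partitions, we obtain $\int|(F^*)'|^2d\gamma\le C_5^2\int|\nabla F|^2d\mu$.

Take $F=\Psi(f)$ with $\Psi'=\sqrt{\Phi''}$, so that $F^*=\Psi(f^*)$. The Gaussian $\Phi$-Sobolev inequality \cite{Ch}, which is the first inequality below, yields
\[
\Ent^\Phi_\mu(f)=\Ent_\gamma^\Phi(f^*)\le\frac12\int\Phi''(f^*)|(f^*)'|^2d\gamma\le\frac{C_5^2}2\int\Phi''(f)|\nabla f|^2d\mu .
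\]
It remains to use $|\nabla f|^2\le\Lambda\,\Gamma(t)(f)$.
\end{proof}

\begin{crllr}\label{cor}
Let $\rho=0$, let $b$ be bounded, and suppose that $|a(t,x)-a(s,x)|\le\omega(|t-s|)$, where $\omega$ is nondecreasing and satisfies \eqref{dini}. For every $T$ there is $K=K(d,\Lambda,\|b\|_\infty,\omega,T)$ such that, for $0<t-s\le T$ and positive test functions $f$,
\[
P_{s,t}(f\log f)-P_{s,t}f\,\log P_{s,t}f\le K(t-s)\,P_{s,t}\Big(\frac{\Gamma(t)(f)}f\Big).
\]
\end{crllr}

\begin{rmrk}
Theorem~\ref{main} also gives bounds which are uniform in time. Let $\rho>0$ be constant and $b$ bounded. Let $a$ be homogeneous of degree $0$ in $x$ and uniformly H\"older continuous in $t$. Then $c(s,t)\le1/(2\rho)$, and $c(r,t)\le h\le1/(4\rho)$ implies $t-r\le2h$. Hence $b_*$ and $\Omega$ can be chosen independently of $s$ and $t$.
\end{rmrk}

\section{The optimality of the Dini condition}\label{s4}

\begin{thrm}\label{sharp}
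Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, concave and nondecreasing, with $\omega(0)=0$, and suppose that \eqref{dini} fails. Let $0<\eps_0\le1/2$. There is $a\in C^\infty(\R^2)$, with bounded derivatives of all orders in $x$, such that
\[
1-\eps_0\le a\le1,\qquad|a(t,x)-a(s,x)|\le\omega(|t-s|),
\]
and such that, for $L_t=\Div(a(t,x_1)\nabla)$ on $\R^d$, none of the measures $P_{0,1}(\cdot)(x)$ satisfies a logarithmic Sobolev inequality.
\end{thrm}

\begin{proof}
The first coordinate is itself a diffusion, so we take $d=1$. Replacing $\omega$ by $\min(\omega,\eps_0)$, we assume $\omega\le\eps_0$. We construct a curve whose speed tends to zero at time $1$, and a coefficient for which large multiples of this curve are asymptotically optimal paths.

\emph{Step 1: the curve.} For $0<h\le1$ put $\delta(h)=\sqrt{\omega(\omega(1)h^2)}\le1$. Then $\int_0^1\delta(h)\,dh/h=\infty$, and
\begin{equation}\label{db}
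\delta(h)\beta\le\beta^2+\omega(\beta h)\qquad(\beta\ge0).
\end{equation}
This is clear if $\beta\ge\delta=\delta(h)$. Concavity gives $\delta\ge\omega(1)h$, hence $\omega(\delta h)\ge\delta^2$. So for $\beta<\delta$ we have $\omega(\beta h)\ge(\beta/\delta)\omega(\delta h)\ge\beta\delta$.

Choose a continuous $k\ge0$ on $(-\infty,1)$ which vanishes for $t\le1/2$ and satisfies $(1-t)k(t)\le\delta(1-t)/6$ on $(1/2,1)$, with equality near $1$. Put
\[
e(t)=\exp\Big(-\int_0^tk\Big),\qquad z(t)=\int_0^t\sqrt e,\qquad z_*=z(1)\in(1/2,1).
\]
Then $e$ decreases to $e(1)=0$. Since $k(r)\le1/(1-r)$, we have $e(r)\ge e(t)(1-r)/(1-t)$ for $t\le r<1$, and therefore
\begin{equation}\label{rest}
z_*-z(t)\ge\tfrac12(1-t)\sqrt{e(t)} .
\end{equation}
Let $T=z^{-1}$ on $(-\infty,z_*]$ and $T=1$ beyond. Let $\chi:\R\to[0,1]$ be continuous, equal to $1$ on $[1/2,1]$ and supported in $[1/4,2]$. The function
\[
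\bar a(\tau,x)=1-\chi(x)\,\omega\big((\tau-T(x))_+\big)
\]
is uniformly continuous on $\R^2$, has modulus $\omega$ in $\tau$, and equals $1$ at the points $(t,z(t))$.

\emph{Step 2: a subsolution.} Define $S$ on $[0,1]\times\R$ as follows. If $x\ge z(\tau)$, let
\[
S(\tau,x)=\int_0^\tau e+2\sqrt{e(\tau)}\,\big(x-z(\tau)\big).
\]
If $x<z(\tau)$, put $t=T(x)$, $h=1-t$, $\theta=\tau-t$ and $\beta=\theta/h\in(0,1]$, and let
\[
S(\tau,x)=\int_0^te-e(t)\Big(\theta+\frac{\theta^2}{2h}\Big).
\]
In the first region, $\partial_xS=2\sqrt{e(\tau)}$ and $\partial_\tau S\le-e(\tau)$, with equality on the curve. In the second,
\[
\partial_\tau S=-e(t)(1+\beta),\qquad\partial_xS=q\sqrt{e(t)},\qquad q=2+\beta-\frac{\beta^2}2+k(t)h\beta\Big(1+\frac\beta2\Big).
\]
So $S$ is continuous, it is $C^1$ for $\tau<1$, and $0\le\partial_xS\le3$. We claim that
\begin{equation}\label{sub}
\partial_\tau S+\tfrac14\bar a\,(\partial_xS)^2\le0\qquad(\tau<1).
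\end{equation}
In the first region this holds because $\bar a\le1$. In the second we need $\bar aq^2\le4(1+\beta)$. Recall that $2+\beta-\beta^2/4\le2\sqrt{1+\beta}$. This settles the case $t\le1/2$, where $k=0$. If $t>1/2$, then $\bar a=1-\omega(\theta)$, and \eqref{db} gives
\[
q\le2+\beta-\frac{\beta^2}2+\frac{\delta(h)\beta}4\le2\sqrt{1+\beta}\,\Big(1+\frac{\omega(\theta)}8\Big).
\]
As $(1-\omega)(1+\omega/8)^2\le1$, the claim follows. We also have $S(0,0)=0$ and, by \eqref{rest},
\begin{equation}\label{flat}
\int_0^1e-S(1,z(t))\le\tfrac52(1-t)e(t)\le5\sqrt{e(t)}\,\big(z_*-z(t)\big).
\end{equation}

\emph{Step 3: the coefficient and its tails.} For $n\ge1$ let $\bar a_n$ be a mollification of $\bar a$ in both variables at scale $1/(8n)$, and let $R_n=3^{n^2}$. Set
\[
a(t,x)=1-\sum_{n\ge1}\big(1-\bar a_n(t,x/R_n)\big).
\]
The $n$-th term is supported in $R_n/8\le x\le3R_n$, and these intervals are disjoint. So $a$ has the stated bounds and modulus. Its derivatives in $x$ are bounded because $n/R_n\le1$. The functions $a_n(t,x)=a(t,R_nx)$ satisfy $a_n\le\bar a+o(1)$ uniformly, and $a_n\to\bar a$ uniformly for $x$ in compact subsets of $(0,\infty)$.

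Fix the starting point $X_0$ and let $F(x)=\mathbb P(X_1\ge x)$. For $R=R_n$, the process $Y=X/R$ solves
\[
dY_t=R^{-1}\partial_xa(t,X_t)\,dt+R^{-1}\sqrt{2a_n(t,Y_t)}\,dW_t ,
\]
where $W$ is a Brownian motion. We show that, for $y<z_*$ and as $n\to\infty$,
\begin{equation}\label{ld}
-\int_0^1e-o(1)\le\frac4{R^2}\log F(Ry)\le-S(1,y)+o(1).
\end{equation}

Let $\mathbb Q$ be the law obtained by adding the drift $z'(t)$ to $Y$. Under $\mathbb Q$, $Y\to z$ uniformly on $[0,1]$ in probability, so $\mathbb Q(Y_1\ge y)\to1$. By Girsanov's theorem and bounded convergence,
\[
H(\mathbb Q|\mathbb P)=\frac{R^2}4\,\E_{\mathbb Q}\int_0^1\frac{e(t)}{a_n(t,Y_t)}\,dt=\frac{R^2}4\Big(\int_0^1e+o(1)\Big).
\]
The lower bound now follows from the inequality
\begin{equation}\label{event}
\mathbb Q(V)\log\frac1{\mathbb P(V)}\le H(\mathbb Q|\mathbb P)+\log2,
\end{equation}
which is valid for any two laws and any event $V$.

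For the upper bound, let $S^\eps$ be a mollification of $S$ in $x$ at scale $\eps$. It is nondecreasing in $x$, its first two derivatives in $x$ are bounded, and $|S^\eps-S|\le3\eps$. By Jensen's inequality and the uniform continuity of $\bar a$, it satisfies \eqref{sub} with a constant $r_\eps$ on the right, where $r_\eps\to0$ as $\eps\to0$. It\^o's formula on $[0,1)$ and Fatou's lemma give, for fixed $\eps$,
\[
\E\exp\big(R^2S^\eps(1,Y_1)/4\big)\le\exp\big(R^2(r_\eps+3\eps+o(1))/4\big).
\]
We apply Markov's inequality, and let $n\to\infty$ and then $\eps\to0$. This proves \eqref{ld}.

\emph{Step 4: conclusion.} Suppose that the law $\mu$ of $X_1$ satisfies $\Ent_\mu(g^2)\le C_*\int g'^2d\mu$. For $x\ge R/2$, let $g$ increase linearly from $0$ to $1$ on $[x-1/R,x]$ and be constant on each side. By Jensen's inequality and \eqref{gauss}, for large $R$,
\[
cR^2F(x)\le F(x)\log\frac1{F(x-1/R)}\le\Ent_\mu(g^2)\le C_*R^2\big(F(x-1/R)-F(x)\big).
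\]
Thus $F(x-1/R)\ge(1+c/C_*)F(x)$. Let $1/2<t<1$ and $z(t)<y<z_*$. Iterate this inequality $\lfloor R^2(y-z(t))\rfloor$ times from $x=Ry$. By \eqref{ld} and \eqref{flat},
\[
4\big(y-z(t)\big)\log(1+c/C_*)\le5\sqrt{e(t)}\,\big(z_*-z(t)\big).
\]
Letting $y\to z_*$ and then $t\to1$ gives a contradiction.
\end{proof}

\begin{rmrk}
For $d=1$, the frozen operators of this example satisfy $\Gamma_2(t)\ge-C\,\Gamma(t)$ uniformly in $t$, because $a$ is bounded in $C^2$ with respect to $x$. So the term $\partial_t\Gamma$ cannot be dropped from \eqref{curv}, even if one accepts a worse constant in \eqref{CM1}.
\end{rmrk}

\section{The relative entropy of two orbits for measurable coefficients}\label{s5}

By Theorem~\ref{sharp}, a logarithmic Sobolev inequality need not be available at every time. We therefore prove a contraction over a whole time step, which uses only the Gaussian bounds. The first part of the proof is a discrete form of the Lyapunov argument of \cite{BBCG}.

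\begin{lmm}\label{step}
Let $P$ be a Markov kernel on $\R^d$ whose density satisfies
\[
M^{-1}e^{-M|x-y|^2}\le p(x,y)\le Me^{-|x-y|^2/M}.
\]
There are $\sigma_1,\kappa\in(0,1)$, depending only on $d$ and $M$, such that $\int e^{|x|^2/\sigma_1^2}dv\le2$ implies
\[
H(uP|vP)\le(1-\kappa)H(u|v)\qquad\text{for every probability measure }u.
\]
\end{lmm}

\begin{proof}
Here constants depend only on $d$ and $M$, and not on $\sigma_1\le1$. Let $(X,Y)$ have law $v(dx)p(x,y)dy$. As in \eqref{mgauss}, the density $m$ of $Y$ satisfies $ce^{-C|y|^2}\le m\le M$. Hence
\begin{equation}\label{post}
\mathbb P(X\in dx\,|\,Y)\le e^{C\jb Y^2}v(dx).
\end{equation}
We may assume $H=H(u|v)<\infty$. Put $f=\frac{du}{dv}(X)$, $g=\E[f|Y]$ and $\Delta=H-H(uP|vP)$.

\emph{Step 1: $\Delta$ controls the Hellinger distance.} Let $X'$ be a copy of $X$ which is conditionally independent of $X$ given $Y$. For $\phi\in L^2(v)$ put
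\[
\mathcal V(\phi)=\E\Var(\phi(X)|Y)=\tfrac12\E\big(\phi(X)-\phi(X')\big)^2 .
\]
By \eqref{post} and Jensen's inequality, $\E[|X'|^2|Y]\le C\sigma_1^2\jb Y^2$. So $\E[|X'|^2|X]\le\frac14\jb X^2$ if $\sigma_1$ is small. The pair $(X,X')$ is exchangeable, and the Cauchy--Schwarz inequality gives
\[
\E\,\phi(X)\phi(X')\le\E\Big[\phi(X)^2\frac{\jb{X'}^2}{\jb X^2}\Big]\le\int\phi^2\Big(\frac14+\frac1{\jb x^2}\Big)dv .
\]
Therefore, with $B=B(0,2)$,
\[
\frac12\int\phi^2dv\le\mathcal V(\phi)+\int_B\phi^2dv .
\]
We have $v(B)\ge1/2$. On $B\times B$, the density of $(X,X')$ with respect to $v\otimes v$ is
\[
\int p(x,y)p(x',y)\,m(y)^{-1}dy\ge c .
\]
So $\int_B\phi^2dv\le C\mathcal V(\phi)$ when $\int_B\phi\,dv=0$. Subtracting a constant, we get $\Var_v(\phi)\le C\mathcal V(\phi)$ for all $\phi$.

Now $\Delta=\E[f\log(f/g)-f+g]\ge\E(\sqrt f-\sqrt g)^2\ge\E\Var(\sqrt f\,|\,Y)$. Hence
\begin{equation}\label{hell}
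\E(\sqrt f-1)^2\le2\Var(\sqrt f)\le C\Delta .
\end{equation}

\emph{Step 2: the large values of $f$.} Let $f_1=\min(f,2)$, $f_2=(f-2)_+$, $g_i=\E[f_i|Y]$ and $q=\E f_2\le1$. By \eqref{hell},
\[
\E(f_1-1)^2+q\le C\Delta .
\]
Put $\psi(z)=z\log z-z+1$, so that $\psi(z)\le(z-1)^2$. Distinguishing the cases $g_2\le2$ and $g_2>2$, we find
\[
\psi(g)\le2(g_1-1)^2+4g_2+4g_2\log_+g_2 .
\]
Consequently,
\[
H-\Delta=\E\psi(g)\le C\Delta+4\,\E[f_2\log_+g_2].
\]
The last term vanishes if $q=0$. Otherwise \eqref{post} gives $g_2\le qe^{C\jb Y^2}$. Since $\E[|Y-X|^2|X]\le C$,
\[
\E[f_2\log_+g_2]\le Cq+\tfrac18\E[f_2Z],\qquad Z=8\big(C|X|^2+\log q\big)_+ .
\]
Young's inequality gives $f_2Z\le f_2\log(1+f_2)+e^Z-1$. Here $f_2\log(1+f_2)\le\psi(f)+f_2$. If $\sigma_1$ is small, then $\E(e^Z-1)\le q^8\,\E e^{8C|X|^2}\le2q$. We obtain $H-\Delta\le\frac12H+C\Delta$, that is, $\Delta\ge\kappa H$.
\end{proof}

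\begin{thrm}\label{decay}
Let $(L_t)$ be given by \eqref{op}, with no continuity assumption on $a$. Let $t>0$, and suppose that \eqref{drift} holds with $s=0$.
\begin{enumerate}
\item[(a)] There is $\alpha=\alpha(d,\Lambda,b_*)>0$ such that, if $v_0$ is $\sigma$-sub-Gaussian, then for every $u_0$
\[
H(u_t|v_t)\le2\Big(1+\frac{\Theta(t)}{\sigma^2}\Big)^{-\alpha}H(u_0|v_0).
\]
\item[(b)] Conversely, suppose that $H(u_t|v_t)\le\theta H(u_0|v_0)$ for some $\theta<1$ and every $u_0$. Then $v_0$ is $\sigma$-sub-Gaussian for some $\sigma$.
\end{enumerate}
\end{thrm}

\begin{proof}
Relative entropy is invariant under bijections, so we pass to the normalised situation. Let $X_0$ have the law corresponding to $v_0$.

(a) After a translation, $\|X_0\|_{\psi_2}\le\tilde\sigma=\sigma/\sqrt{\Theta(t)}$. By Lemma~\ref{gaussl}, $\|X_r\|_{\psi_2}\le C\sqrt r$ for $\tilde\sigma^2\le r\le1$. Choose $Q>1$ with $C\le\sigma_1\sqrt{Q-1}$. After a dilation of space, Lemma~\ref{step} applies to $P_{r,Qr}$ whenever $\tilde\sigma^2\le r\le1/Q$. We can use it $\lfloor\log_+(\tilde\sigma^{-2})/\log Q\rfloor$ times in succession, and the entropy does not increase on the remaining intervals.

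The total contraction factor is thus at most $\min\big(1,C(1+\tilde\sigma^{-2})^{-\alpha'}\big)$, where $\alpha'=-\log(1-\kappa)/\log Q$. Since $\min(1,z)\le z^\eps$ for $0<\eps\le1$, we may replace $C$ by $2$ by decreasing the exponent.

(b) We may assume that $X_0$ is unbounded. The function $\phi(R)=(-\log\mathbb P(|X_0|\ge R))^{1/2}$ is then finite and nondecreasing on $\R$, and tends to infinity. Let $u_0$ be the law of $X_0$ given $|X_0|\ge R$, so that $H(u_0|v_0)=\phi(R)^2$.

By \eqref{gauss}, $\mathbb P(|X_1-X_0|\ge C\phi(R)\,|\,X_0)\le2e^{-\phi(R)^2}$. So the set $V=\{|y|\ge R-C\phi(R)\}$ satisfies
\[
u_1(V)\ge1-2e^{-\phi(R)^2},\qquad v_1(V)\le3e^{-\phi(R-2C\phi(R))^2}.
\]
By \eqref{event} and the hypothesis, there are $\theta'<1$ and $R_0$, with $\phi(R_0)>0$, such that
\[
\phi\big(R-2C\phi(R)\big)\le\theta'\phi(R)\qquad(R\ge R_0).
\]
Iterate the map $R\mapsto R-2C\phi(R)$. The values of $\phi$ decrease geometrically, so the iterates fall below $R_0$ after finitely many steps. Adding the lengths of the steps gives $R-R_0\le2C\phi(R)/(1-\theta')$. This is a Gaussian tail bound for $X_0$.
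\end{proof}

\begin{rmrk}
If $\rho>0$ is constant and $b$ is bounded, then $b_*$ can be chosen independently of $t$, and the decay in (a) is exponential. If $\rho=0$ and $|b(t,\cdot)|\le b_*/\sqrt t$, it is algebraic. If $\rho<0$ is constant, then $\Theta$ is bounded, and the entropy need not tend to zero even when $a=\mathrm{Id}$ and $b=0$. These are the three regimes described in \cite{CM} for the Ornstein--Uhlenbeck process. We do not determine the best exponent $\alpha$.
\end{rmrk}

\end{document}
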